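# GLOBAL OPTIMALITY IN INDUCTIVE MATRIX COMPLETION VIA AN EXCHANGE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inductive matrix completion (IMC) seeks a low-rank matrix from a sample of its entries and from known features of its rows and columns. Ghassemi, Sarwate, and Goela showed that, with enough samples, every critical point of the regularized factorized objective either recovers the unknown matrix or has a direction of negative curvature. We give a short proof of this theorem. The direction consists of the true factors, projected off the column spaces of the current factors. The regularizer has no curvature along it, and the curvature of the loss is controlled by one identity, which exchanges a factor between two factorizations. The proof needs no lifting to a semidefinite problem, no covering argument, and no distinction of cases by rank. It applies to every positive regularization weight and gives explicit constants.

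***Index Terms***— inductive matrix completion, optimization landscape, strict saddles, balanced factorization

## 1. INTRODUCTION

In matrix completion [1], a low-rank matrix must be inferred from some of its entries. Often each row and column also comes with a feature vector, as users and items do in a recommender system. *Inductive matrix completion (IMC)* [2, 3] takes the entries to be $x_i^TW^*y_j$, where the features $x_i,y_j$ are known and only the small rank-$r$ matrix $W^*$ is not. A practical way to find $W^*$ is to fit a product $UV^T$ by least squares. This problem is nonconvex, but Ghassemi, Sarwate, and Goela [4] proved that its regularized form has no poor local minima and only strict saddles.

Such a theorem has two parts. One shows that sampling nearly preserves norms, and the other deduces the geometry of the objective.

For the first part, [4] combines the scalar Bernstein inequality with a net of the low-rank matrices. Zilber and Nadler [5] observed that matrix concentration controls all matrices at once and removes the net. They then obtain a landscape theorem for the unregularized objective by quoting the matrix sensing result of [6].

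For the second part there are two main routes. The first, taken in [4] following Ge, Jin, and Zheng [7] (see also [8, 9]), stacks the factors and passes to a positive semidefinite matrix. It uses a Hessian formula, comparison inequalities between errors in the factors and errors in their product, and a transfer of the isometry to the lifted operator, which requires a tuned regularization weight. The second, due to Ha, Liu, and Barber [10], is the shortest we know. Treating full-rank and rank-deficient points separately, it bounds the top singular value of the gradient to show that second-order critical points are fixed points of projected gradient descent. A further argument shows that the fixed point is unique when the isometry constant is below $1/3$. Related analyses appear in [11, 12]. Longer arguments reach the sharp constant $1/2$ [13, 14] or weaken the upper isometry hypothesis [15].

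Our contribution is a direct proof of the second part, with the constant $1/3$. We expand the objective along one explicit line and bound the quadratic coefficient by an *exchange identity* (Lemma 1), which is proved by expanding two squares. Unlike the first route, this needs no lifted operator and no tuning. Unlike the second, it needs no spectral analysis of the gradient, no case distinction, and no fixed-point argument. To our knowledge, this way of producing negative curvature is new.

Several ingredients are borrowed. The balancedness of critical points is due to Zhu et al. [9]. Rotating the true factors is standard [7, 16]. Directions orthogonal to the current factors occur in [10], and the projected true factor occurs in [13]. For the first part we follow the idea of [5], and derive the bound by the method of Ahlswede and Winter [17]. Beyond basic linear algebra and probability, the only result used without proof is the Golden–Thompson inequality.

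## 2. PROBLEM MODEL

**Notation and Definitions.** We write $\langle A,B\rangle=\mathrm{Tr}(A^TB)$, with associated norm $\|\cdot\|_F$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite (PSD). The adjoint of a linear map $\mathcal A$ is $\mathcal A^T$.

**Definition 1.** *A linear map $\mathcal A:\mathbb R^{d_1\times d_2}\to\mathbb R^m$ has the restricted isometry property of order $k$ ($k$-RIP) with constant $\delta$ if, whenever $\mathrm{rank}(W)\le k$,*
$$(1-\delta)\|W\|_F^2\le\|\mathcal A(W)\|_2^2\le(1+\delta)\|W\|_F^2 .$$

**Definition 2.** *A smooth function has the strict saddle property if its Hessian has a negative eigenvalue at each critical point that is not a local minimum.*

**Inductive Matrix Completion.** Let $M^*=XW^*Y^T$. The matrices $X\in\mathbb R^{n_1\times d_1}$ and $Y\in\mathbb R^{n_2\times d_2}$ are fixed and known, with rows $x_i^T$ and $y_j^T$. The unknown $W^*$ has rank at most $r\le\min\{d_1,d_2\}$. We observe $M^*$ at positions $(i_k,j_k)$, $k=1,\dots,m$. Equivalently, we know $\mathcal A(W^*)$, where
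$$\mathcal A(W)=\frac1{\sqrt m}\big(x_{i_k}^TWy_{j_k}\big)_{k=1}^m .$$
For $U\in\mathbb R^{d_1\times r}$, $V\in\mathbb R^{d_2\times r}$, and a weight $\lambda>0$, the objective is
$$f(U,V)=\|\mathcal A(UV^T-W^*)\|_2^2+\lambda\|U^TU-V^TV\|_F^2 .\tag{1}$$
The objective in [4, eq. (3)] is $mf$ with $\lambda=1/(4m)$. Its regularizer is printed there with $UU^T-VV^T$, which is undefined when $d_1\ne d_2$. The form in (1) is that of [7, 8], from which [4] takes it.

Put $d=d_1+d_2$ and $\bar r=\max\{r,\log n_1,\log n_2\}$. The hypotheses are those of [4].

**Assumption 1** (Side information). *We have $X^TX=n_1I$ and $Y^TY=n_2I$. There is $\mu>0$ such that $\|\bar U^Tx_i\|_2^2\le\mu\bar r$ and $\|\bar V^Ty_j\|_2^2\le\mu\bar r$ for all $i,j$ and all matrices $\bar U,\bar V$ with orthonormal columns.*

**Assumption 2** (Sampling model). *The pairs $(i_k,j_k)$ are drawn independently and uniformly from $\{1,\dots,n_1\}\times\{1,\dots,n_2\}$.*

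The quantifier over all $\bar U,\bar V$ is also needed in [4], whose eq. (8) applies the bound to the singular vectors of an arbitrary matrix of rank $2r$. Choosing a column of $\bar U$ parallel to $x_i$, and one of $\bar V$ parallel to $y_j$, gives
$$\|x_i\|_2^2\,\|y_j\|_2^2\le L:=\mu^2\bar r^2 .\tag{2}$$
Averaging over $i$ and $j$ shows that $L\ge d_1d_2$. Thus $\mu$ carries a dependence on the feature dimensions, both here and in [4].

## 3. GEOMETRIC ANALYSIS

We prove the main theorem of [4] in the following explicit form.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\lambda>0$. With probability at least $1-2d_1d_2e^{-m/(36L)}$,*

*i) every local minimum of $f$ is a global minimum,*

*ii) every local minimum has $UV^T=W^*$, and hence $XUV^TY^T=M^*$,*

*iii) $f$ has the strict saddle property.*

*In particular, i)–iii) hold with probability at least $1-2e^{-hm}$, where one may take*

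*a) $h=1/(72L)$ if $m\ge72L\log(d_1d_2)$,*

*b) $h=1/(36L\log_2(2d_1d_2))$ for every $m$.*

The proof in [4] uses a sample size of order $\mu^2dr\bar r^2=Ldr$ and yields an exponent $h$ of order $1/L$. Since $\log(d_1d_2)\le d$, part a) contains that result. The statement of [4, Theorem 1] prints the sample size as $\mu^2dr^2\bar r$, with an unspecified $h>0$. Part b) covers this version too.

We first show that RIP forces negative curvature at every critical point with $UV^T\ne W^*$, and then that RIP holds with high probability. The first step uses a suitable factorization of $W^*$.

**Definition 3.** *A pair $(U,V)$ is balanced if $U^TU=V^TV$. A factorization $W^*=U_*V_*^T$ with $r$ columns is aligned with $U$ if $(U_*,V_*)$ is balanced and $U^TU_*$ is symmetric.*

An aligned factorization always exists. A singular value decomposition $W^*=\hat U\Sigma\hat V^T$, with $\Sigma$ of size $r\times r$, gives the balanced pair $U_0=\hat U\Sigma^{1/2}$, $V_0=\hat V\Sigma^{1/2}$. By the polar decomposition, $U^TU_0O$ is symmetric for some orthogonal $O$. Take $(U_*,V_*)=(U_0O,V_0O)$.

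The next lemma shows that exchanging $U$ and $U_*$ in the error $UV^T-U_*V_*^T$ cannot increase its norm.

**Lemma 1** (Exchange identity). *If $(U,V)$ is balanced and $U_*V_*^T$ is aligned with $U$, then*
$$\|UV^T-U_*V_*^T\|_F^2=\|U_*V^T-UV_*^T\|_F^2+\|U^TU-U_*^TU_*\|_F^2 .$$

*Proof.* Let $\Gamma=U^TU=V^TV$ and $\Gamma_*=U_*^TU_*=V_*^TV_*$. The rule $\langle AB^T,CD^T\rangle=\langle A^TC,B^TD\rangle$ gives
$$\begin{aligned}
\|UV^T-U_*V_*^T\|_F^2&=\|\Gamma\|_F^2+\|\Gamma_*\|_F^2-2\langle U^TU_*,V^TV_*\rangle,\\
\|U_*V^T-UV_*^T\|_F^2&=2\langle\Gamma,\Gamma_*\rangle-2\langle U_*^TU,V^TV_*\rangle .
\end{aligned}$$
Subtract, using $U^TU_*=U_*^TU$. □

**Theorem 2.** *Let $\mathcal A$ be any linear map that is $2r$-RIP with constant $\delta<1/3$, and let $(U,V)$ be a critical point of (1). Then either $UV^T=W^*$ and $f(U,V)=0$, or $\nabla^2f(U,V)$ has a negative eigenvalue.*

*Proof.* Put $E=UV^T-W^*$, $G=\mathcal A^T\mathcal A(E)$, and $D=U^TU-V^TV$. The vanishing of the gradient reads
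$$GV=-2\lambda UD,\qquad U^TG=2\lambda DV^T .$$
Computing $U^TGV$ from each equation gives
$$0=U^TUD+DV^TV=(U^TU)^2-(V^TV)^2 .$$
PSD square roots are unique, so $D=0$. Hence $GV=0$ and $U^TG=0$. If $E=0$, then $f(U,V)=0$ and we are done. Assume $E\neq0$.

Let $W^*=U_*V_*^T$ be aligned with $U$. Let $P$ and $Q$ be the orthogonal projectors onto the orthogonal complements of the column spaces of $U$ and $V$. Then $PGQ=G$ and $PW^*Q=-PEQ$. Along the line
$$U_t=U+tPU_*,\qquad V_t=V+tQV_*,$$
we have $U_t^TU_t-V_t^TV_t=O(t^2)$, so the regularizer is $O(t^4)$. Also,
$$U_tV_t^T-W^*=E+tT-t^2PEQ,\qquad T:=PU_*V^T+UV_*^TQ .$$
Since $\langle G,PEQ\rangle=\langle G,E\rangle=\|\mathcal A(E)\|_2^2$, the coefficient of $t^2$ in $f(U_t,V_t)$ is
$$\|\mathcal A(T)\|_2^2-2\|\mathcal A(E)\|_2^2 .\tag{3}$$

Let $S=U_*V^T-UV_*^T$ be the exchanged error. From $PU=0$ and $V^TQ=0$ we get $T=PS-(I-P)SQ$. By Pythagoras' theorem and Lemma 1,
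$$\|T\|_F^2=\|PS\|_F^2+\|(I-P)SQ\|_F^2\le\|S\|_F^2\le\|E\|_F^2 .$$
Both $T$ and $E$ have rank at most $2r$. Therefore (3) is at most
$$\big[(1+\delta)-2(1-\delta)\big]\|E\|_F^2=-(1-3\delta)\|E\|_F^2<0 .\qquad\square$$

It remains to verify RIP for the IMC operator. We use the Golden–Thompson inequality [18, 19], which states that $\mathrm{Tr}\,e^{A+B}\le\mathrm{Tr}(e^Ae^B)$ for real symmetric matrices $A$ and $B$.

**Theorem 3.** *Under Assumptions 1 and 2, with probability at least $1-2d_1d_2e^{-m/(36L)}$, the operator $\mathcal A$ has RIP of every order with a constant $\delta<1/3$.*

*Proof.* Let $a_k=y_{j_k}\otimes x_{i_k}$, $Z_k=a_ka_k^T$, and $H_k=Z_1+\dots+Z_k$, with $H_0=0$. Then
$$\|\mathcal A(W)\|_2^2=\tfrac1m\,\mathrm{vec}(W)^TH_m\,\mathrm{vec}(W),$$
so we need every eigenvalue of $H_m-mI$ to lie in $(-m/3,m/3)$.

The assumptions give $\mathbb EZ_k=(Y^TY/n_2)\otimes(X^TX/n_1)=I$, and (2) gives $0\preceq Z_k\preceq LI$. Let $\theta=\pm1/(6L)$. Since $e^s\le1+s+s^2$ on $[-1,1]$ and $Z_k^2\preceq LZ_k$,
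$$\mathbb Ee^{\theta Z_k}\preceq(1+\theta+L\theta^2)I\preceq e^{\theta+L\theta^2}I .$$
By Golden–Thompson and independence,
$$\mathbb E\,\mathrm{Tr}\,e^{\theta H_k}\le\mathrm{Tr}\big(\mathbb Ee^{\theta H_{k-1}}\,\mathbb Ee^{\theta Z_k}\big)\le e^{\theta+L\theta^2}\,\mathbb E\,\mathrm{Tr}\,e^{\theta H_{k-1}} .$$
Iterating from $\mathrm{Tr}\,I=d_1d_2$ yields
$$\mathbb E\,\mathrm{Tr}\,e^{\theta(H_m-mI)}\le d_1d_2\,e^{m/(36L)} .$$
If $H_m-mI$ has an eigenvalue of absolute value at least $m/3$, then this trace is at least $e^{m/(18L)}$ for one of the two signs of $\theta$. Markov's inequality bounds the probability of that event by $d_1d_2e^{-m/(36L)}$ for each sign. □

*Proof of Theorem 1.* On the event of Theorem 3, Theorem 2 applies to every critical point. A local minimum has a PSD Hessian, so it has $UV^T=W^*$ and $f=0$. As $f\ge0$, this proves i) and ii). A critical point that is not a local minimum has $f>0$, so its Hessian has a negative eigenvalue. This proves iii).

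The failure probability is at most $\min\{1,p\}$, where $p=2d_1d_2e^{-m/(36L)}$. In case a) we have $d_1d_2\le e^{m/(72L)}$, so $p\le2e^{-m/(72L)}$. For b), let $q=\log_2(2d_1d_2)\ge1$. Then $\min\{1,p\}\le p^{1/q}=2e^{-m/(36Lq)}$. □

## 4. CONCLUSION

We have given a short proof of the theorem of Ghassemi, Sarwate, and Goela on the landscape of factorized IMC. At a critical point with error $E$, moving along the projected true factors gives the quadratic coefficient $\|\mathcal A(T)\|_2^2-2\|\mathcal A(E)\|_2^2$, and the exchange identity gives $\|T\|_F\le\|E\|_F$. An isometry constant below $1/3$ therefore makes the coefficient negative unless $E=0$.

The features and the sampling model enter only through Theorem 3. The same argument thus applies to any noiseless rectangular matrix sensing problem with $2r$-RIP constant below $1/3$, for every positive weight of the balancing regularizer.
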